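# How Sparse Can Random Projections Be? Tight Bounds For Arbitrary Matrices And Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

A random projection maps $u\in\mathbb R^D$ to $\mathbf R^{\mathrm T}u\in\mathbb R^k$. Its cost is governed by the average number $w$ of nonzeros in a row of $\mathbf R$. We determine the smallest $w$ that allows squared distances to be estimated with relative error $\epsilon$ and failure probability $\delta$, when both the distribution of $\mathbf R$ and the estimator are arbitrary.

Let $\ell=\ln(1/\delta)$ and $K=k\epsilon^2/\ell$, and suppose the difference vectors satisfy $\|u\|_\infty\le\nu\|u\|_2$. For small $\epsilon$ and $\delta$, for $K$ above an absolute constant, and for large $D$, the answer is

$$w\asymp\min\Big\{1,\frac{\nu^2\ell}{\epsilon^2}\Big\}+\frac{\ell\,\min\{1,\nu^2/\epsilon\}}{\ln\big(K/\max\{\nu^2,\epsilon\}\big)}.$$

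The same formula holds for inner products with known marginal norms. In particular, unrestricted data need $\Theta(\log(1/\delta))$ nonzeros per row when $k$ has the optimal order.

We also find the leading constant when $K/\nu^2\to\infty$ and $\ln(K/\nu^2)=o(\min\{\ell,\ln(1/\epsilon)\})$. In this range $w\sim\ell/\ln(K/\nu^2)$ for entries in $\{-1,0,1\}$, and real entries lower this by exactly the factor $2/3$.

**Keywords:** Random Projections, Sparsity, Marginal Norms, Heavy Tails, Lower Bounds

## 1. Introduction

Random projections replace data points $u_i\in\mathbb R^D$ by short vectors $v_i=\mathbf R^{\mathrm T}u_i$, where $\mathbf R\in\mathbb R^{D\times k}$ is drawn independently of the data. If a row of $\mathbf R$ has $w$ nonzeros, then processing a nonzero data entry takes $w$ operations instead of $k$.

Li, Hastie and Church (2006) improved this method in two ways. They changed the *estimator*, using the marginal norms in a likelihood equation. They also changed the *matrix*, keeping only a $1/\sqrt D$ fraction of its entries. The second improvement needs moment conditions on the data. For data without a second moment, they left the analysis open and advised a constant density.

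These two improvements lead to one question. If we may choose both the matrix and the estimator, and may use the margins, how sparse can the matrix be?

### 1.1 Our Answer

We measure heavy tails by the ratio $\nu=\|u\|_\infty/\|u\|$, where $\|\cdot\|$ is the 2-norm. Take $\epsilon$ and $\delta$ small and $D$ large. We answer the question up to absolute constants for every $\nu$ and every $k\ge K_0\epsilon^{-2}\ln(1/\delta)$, where $K_0$ is an absolute constant. In a narrower range we also obtain the leading constant.

The lower bound counts the information that one nonzero can carry. For unrestricted data, its *position* is worth about $\ln K$ nats and its *value* at most about $\frac12\ln K$ nats. Each row must supply $\ln(1/\delta)$ nats in total.

The matching estimators use the realized matrix. They first reconstruct the large coordinates of a hashed copy of the data. They then subtract the errors caused by collisions of those coordinates.

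### 1.2 Paper Organization

Section 2 reviews earlier work, and Section 3 states the two theorems. Section 4 gives the lower bounds. Section 5 develops two tools for hashing, which Section 6 uses in the constructions. The proofs follow the references.

## 2. Some Known Results On Sparse Random Projections

Write $\ell=\ln(1/\delta)$. The optimal Johnson–Lindenstrauss dimension is of order $\epsilon^{-2}\ell$ (Jayram and Woodruff, 2013). Thus $K=k\epsilon^2/\ell$ measures the surplus of projections.

### 2.1 The Euclidean Estimator

Most work estimates $\|u\|^2$ by a multiple of $\|v\|^2$. Achlioptas (2003) showed that density $1/3$ suffices. Kane and Nelson (2014) reached $w=O(\ell/\epsilon)$, and Nelson and Nguyễn (2013) proved a nearly matching lower bound for embeddings.

The dependence on $\nu$ has been studied for particular distributions of $\mathbf R$ (Matoušek, 2008; Freksen et al., 2018; Jagadeesan, 2019). Recent work on sparse subspace embeddings also concerns the norm of the projected vector (Tikhomirov, 2026; Beretta et al., 2026). These results place no limit on other estimators.

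### 2.2 The Median Estimator

Taking the median over $w$ independent hash tables gives $w=O(\ell)$ with $K=O(1)$ (Charikar et al., 2004; Thorup and Zhang, 2012). For large $K$, the standard analysis gives

$$w\approx 2\ell/\ln K.\tag{1}$$

See Larsen et al. (2021) for small $w$.

### 2.3 Lower Bounds

Larsen et al. (2015) proved update-time lower bounds for nonadaptive streaming algorithms in the cell-probe model. In the randomized case, their bounds are roughly the square root of the known upper bounds. Sparsity lower bounds for sparse recovery appear in Nachin (2010) and Wang et al. (2010). We know of no earlier tight bound for distance estimation that covers all real matrices and all estimators.

### 2.4 Ideas We Borrow

Recovering a sparse vector through many low-error queries is the method of Jayram and Woodruff (2013). Treating a sketch as a Gaussian channel follows Price and Woodruff (2011).

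Handling large and small coordinates separately is standard in moment estimation (Kane et al., 2011). Recognizing a coordinate by agreement among its measurements appears in Sarvotham et al. (2006) and Li and Zhang (2015). Our clipping inequality is of the kind used by Catoni (2012).

## 3. Summary Of The Results

Call $u$ *$\nu$-flat* if $\|u\|_\infty\le\nu\|u\|$. Every vector is $1$-flat. The *weight* of a random matrix $\mathbf R\in\mathbb R^{D\times k}$ is its expected number of nonzeros divided by $D$. We consider two problems.

- **The distance problem.** For every fixed $\nu$-flat $u$, estimate $\|u\|^2$ from $(\mathbf R,\mathbf R^{\mathrm T}u)$ to within $\epsilon\|u\|^2$, with probability at least $1-\delta$. In applications, $u$ is the difference of two points.
- **The margin problem.** For every fixed pair of $\nu$-flat vectors $u_1,u_2$, estimate $u_1^{\mathrm T}u_2$ to within $\epsilon\sqrt{m_1m_2}$, with probability at least $1-\delta$. The estimator receives $\mathbf R$, $v_1$, $v_2$ and the exact margins $m_i=\|u_i\|^2$.

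For either problem, take the infimum of the weights of all solutions with $k$ projections, and let $w^*$ be its supremum over $D$. Define $w^*_Q$ in the same way for matrices with at most $Q$ distinct nonzero values. Put

$$\Lambda=\frac{K}{\max\{\nu^2,\epsilon\}},\qquad \Phi=\ln\Lambda+\min\Big\{\ln Q,\ \tfrac12\ln\Lambda\Big\}.$$

### 3.1 The Optimal Order

**Theorem 1** *There are absolute constants $\epsilon_0,\delta_0,K_0>0$ such that, for both problems and for all $\epsilon\le\epsilon_0$, $\delta\le\delta_0$, $0<\nu\le1$ and $K\ge K_0$,*

$$w^*\asymp\min\Big\{1,\frac{\nu^2\ell}{\epsilon^2}\Big\}+\frac{\ell\,\min\{1,\nu^2/\epsilon\}}{\ln\Lambda}.\tag{2}$$

*The implied constants are absolute. The upper bound holds for every $D$, with entries in $\{-1,0,1\}$. The lower bound holds for all real matrices once $D$ is large enough in terms of $k,\epsilon,\delta,\nu$.*

For $K=\Theta(1)$, formula (2) has three regimes.

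| Data | Order of the optimal weight |
|---|---|
| $\nu^2\le\epsilon^2/\ell$ | $\nu^2\ell/\epsilon^2$ |
| $\epsilon^2/\ell\le\nu^2\le\epsilon$ | $1+\nu^2\ell/(\epsilon\ln(1/\epsilon))$ |
| $\epsilon\le\nu^2\le1$ | $1+\ell/\ln(e/\nu)$ |

**Remark** For unrestricted data and $K=\Theta(1)$, the best possible speedup $k/w$ is $\Theta(\epsilon^{-2})$, and the median estimator attains it. As $\nu$, $\epsilon$ and $\delta$ tend to zero, weight $o(\ell)$ becomes possible with the same order of $k$.

### 3.2 The Optimal Constant

**Theorem 2** *Let the parameters vary so that $K\ge K_0$, $2\le Q\le\infty$,*

$$K/\nu^2\to\infty,\qquad \ln(K/\nu^2)=o\big(\min\{\ell,\ln(1/\epsilon)\}\big).$$

*Then, for both problems, $w^*_Q=(1+o(1))\,\ell/\Phi$. For $Q=2$ this is attained with entries in $\{-1,0,1\}$.*

**Remark** Take $\nu=1$. In this range, the surplus $K$ at weight $w$ is

$$\delta^{-(2+o(1))/w}\ \text{ in (1)},\qquad \delta^{-(1+o(1))/w}\ \text{ for entries in }\{-1,0,1\},\qquad \delta^{-(2/3+o(1))/w}\ \text{ for real entries}.$$

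Thus real entries are strictly better than signs. Knowing the margins changes neither the order nor the leading constant.

## 4. Lower Bounds For All Matrices

In this section $\epsilon\le1/12$ and $\ell\ge4$, and $D$ is large enough in terms of $k,\epsilon,\delta,\nu$. We assume that a matrix of weight $w$, with at most $Q\le\infty$ distinct nonzero values, solves the margin problem.

The first lemma limits the number of coordinates that can be ignored. It is proved in Appendix A.

**Lemma 3** *We have $w\ge c\min\{1,\nu^2\ell/\epsilon^2\}$ for an absolute constant $c>0$.*

The main lower bound is proved in Appendix B.

**Lemma 4** *Let $j=\lceil12\epsilon/\nu^2\rceil$ and $\chi=\ell/(jw)$. Then*

$$\Big(1-\frac2\ell\Big)\chi\le1+\min\Big\{\tfrac32\ln(1+72\Lambda\chi),\ \ln(1+144Q\Lambda\chi)\Big\}.\tag{3}$$

The hard input is a sparse vector plus isotropic noise. If the estimator works, the sketch must hold about $\ell$ nats on each group of $j$ nonzero coordinates. On the other hand, the sparse part touches few projections. Once these are named, the signal lies in a known subspace of small dimension, and the noise limits the information that remains.

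**Remark** For $\nu=1$, the proof works just as well with an estimator of a single coordinate of $u_1$ to within $\epsilon\|u_1\|$. So (3) also applies to the coordinate queries of Charikar et al. (2004).

## 5. Some New Results On Hashing

A *block* $S$ with $B$ cells gives each coordinate $i$ a uniform cell $h(i)$ and a symmetric random multiplier $r_i$, all independently. Its output is

$$(Sx)_c=\sum_{h(i)=c}r_ix_i.$$

It is a *sign block* if $r_i=\pm1$. The *energy* of $x$ in cell $c$ is $\sum_{h(i)=c}x_i^2$. The *reading* of coordinate $i$ is

$$(Sx)_{h(i)}/r_i=x_i+N_i/r_i,$$

where $N_i$ is the contribution of the other coordinates in its cell.

For a sign block, $(Sy)^{\mathrm T}(Sz)=y^{\mathrm T}z+\sum_cZ_c$, where

$$Z_c=\sum_{i\ne i'\text{ in }c}r_ir_{i'}y_iz_{i'}.$$

Put $T_c=\sum_{i\ne i'\text{ in }c}y_i^2z_{i'}^2$. Given $h$, the $Z_c$ are independent and centered, and

$$\mathrm E(Z_c^2\mid h)\le2T_c,\qquad \mathrm ET_c\le\|y\|^2\|z\|^2/B^2.\tag{4}$$

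Write $[x]_\beta$ for $x$ clipped to $[-\beta,\beta]$. The next two lemmas are proved in Appendix C.

**Lemma 5** *Consider a sign block, with $\|y\|,\|z\|\le1$. Let $\beta,\lambda>0$, and let $j,J\ge1$ be integers. Suppose $\|y\|_\infty\le\nu$ and $\|z\|_\infty\le\theta$, where $\nu^2,\theta^2\ge1/B$.*

*(a) With probability at least $1-2e^{-\lambda}$, we have $\big|\sum_c[Z_c]_\beta\big|\le\beta\lambda+2/(\beta B)$.*

*(b) The probability that at least $j$ cells have $|Z_c|>\beta$ is at most*

$$\Big(\frac{C_J(\nu\theta/\beta)^{2J-2}}{jB\beta^2}\Big)^j,$$

*where $C_J$ depends only on $J$.*

*(c) The probability that the energy of $y$ in some $j$ cells totals more than $10j\nu^2$ is at most $\big((eB/j)(B\nu^2)^{-10}\big)^j$.*

**Lemma 6** *In any block, mark $q\le B$ distinct coordinates. For each marked $i$, let $\mathcal E_i$ be an event determined by $(r_i,N_i)$. Suppose there are fixed numbers $\omega_{i'}\ge0$ with*

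$$\Pr(\mathcal E_i\mid h)\le\sum_{i'\ne i:\ h(i')=h(i)}\omega_{i'}.$$

*Then all $q$ events occur with probability at most $\big(\sum_{i'}\omega_{i'}/B+2\sqrt{q/B}\big)^q$.*

We also use the *median rule*: if $n$ independent estimates each miss an interval with probability at most $p$, their median misses it with probability at most $(4p)^{n/2}$.

## 6. Matching Constructions

We treat the distance problem, with $\epsilon$ and $\delta$ below, and $K$ above, suitable absolute constants. A scheme *succeeds* if it has relative error $O(\epsilon)$ with probability $1-O(\delta)$, where both constants are absolute.

The two main constructions share three steps.

1. A large sign block $S_0$ with $M$ cells maps $u$ to $x=S_0u$. This vector is never stored.
2. Several smaller blocks are applied to $x$, and their readings give an approximation $\hat x$.
3. An independent sign block $S$ is applied to $x$. With $y=x+\hat x$ and $z=x-\hat x$, it gives the estimate

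$$\|\hat x\|^2+\sum_c\big((Sx)_c^2-(S\hat x)_c^2\big)=\|x\|^2+\sum_cZ_c.\tag{5}$$

Composing a block with $S_0$ leaves one nonzero per coordinate of $u$. The weight is therefore the number of blocks in steps 2 and 3.

### 6.1 Heavy-tailed Data

Here step 2 uses multipliers of many sizes. It keeps a coordinate when nearly all of its readings agree closely. To fool this test, the other coordinates must occupy the right cells and also produce the right values. Appendix D proves the following lemma.

**Lemma 7** *For each $0<\eta\le1/20$ there is a constant $C_\eta$ with the following property. If $C_\eta\le K/\nu^2\le\epsilon^{-\eta}$ and $Q\ge2$, then a scheme with $k$ projections and at most $Q$ nonzero values succeeds with weight*

$$(1+28\eta)\,\ell/\Phi+C_\eta.$$

*For $Q=2$, its entries lie in $\{-1,0,1\}$.*

### 6.2 Flatter Data

When $\nu^2<\epsilon$, about $\epsilon/\nu^2$ coordinates may be lost without harm. The danger is that many coordinates fall into one cell and add up. We remove it by trimming the sum in (5). Appendix E proves the following lemma.

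**Lemma 8** *If $\nu^2\le\epsilon$ and $\ell\ge\ln\Lambda$, then a scheme with $O(k)$ projections and entries in $\{-1,0,1\}$ succeeds with weight $O\big(1+\nu^2\ell/(\epsilon\ln\Lambda)\big)$.*

For the flattest data, sampling as in Li, Hastie and Church (2006), followed by a median, is already optimal. Appendix F covers this case and completes both theorems.

## 7. Conclusion

Theorem 1 determines the optimal order of sparsity for distances and for margin-constrained inner products, over all matrices and estimators. Theorem 2 shows, in its range, that the best estimator needs half the weight given by (1) with signs, and one third with real entries.

The lower bounds concern worst-case real inputs in high dimension, and they count the nonzeros of one matrix. They do not cover factored transforms or word-level algorithms such as that of Alman and Yu (2020). Our estimators take time polynomial in $k$ and $1/\delta$, which is much slower than a median. The leading constant outside the range of Theorem 2 remains open.

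## Appendix A. Proof of Lemma 3

Suppose a test distinguishes two laws with both error probabilities at most $2\delta$. By data processing, their Kullback–Leibler divergence is at least

$$(1-2\delta)\ln\frac1{2\delta}-\ln2\ \ge\ \ell-2.\tag{6}$$

Let $t=\lceil\max\{\nu^{-2},2\ell/\epsilon^2\}\rceil$, and choose distinct uniform indices $I_1,\dots,I_t$. Put

$$u_1=t^{-1/2}\sum_pe_{I_p},\qquad u_2=t^{-1/2}\sum_p\sigma_pe_{I_p}.$$

The signs $\sigma_p$ are i.i.d., with mean $2\epsilon$ under one law and $-2\epsilon$ under the other. Both vectors are $\nu$-flat unit vectors.

By Hoeffding's inequality, $u_1^{\mathrm T}u_2>\epsilon$ under the first law except with probability $e^{-t\epsilon^2/2}\le\delta$. The second law is symmetric. So the sign of the estimate is a test to which (6) applies.

Given $\mathbf R$ and the indices, the sketches depend only on those $\sigma_p$ for which row $I_p$ is nonzero. Their expected number is at most $tw$. Each contributes divergence $2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le9\epsilon^2$. Hence $9\epsilon^2tw\ge\ell-2\ge\ell/2$. ∎

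## Appendix B. Proof of Lemma 4

We have $12\epsilon\le j\nu^2\le2$, so $(j\nu/6\epsilon)^2\ge4j$. Let $t$ be the largest multiple of $j$ not exceeding $(j\nu/6\epsilon)^2$. Then $t\ge(j\nu)^2/(72\epsilon^2)$, and

$$t\ge2/\nu^2,\qquad j\nu/\sqrt t\ge6\epsilon,\qquad k/(tw)\le72\Lambda\chi.\tag{7}$$

Below, $o(1)$ refers to $D\to\infty$ and is uniform in the law of $\mathbf R$.

**The input.** Take independent uniform indices $I_p$ and uniform signs $\sigma_p$, for $p\le t$. Put $\xi=t^{-1/2}\sum_p\sigma_pe_{I_p}$. Divide the pairs $(I_p,\sigma_p)$ into $t/j$ groups of size $j$.

The indices are distinct with probability $1-o(1)$. Whenever indices coincide, the vectors $u_1,u_2$ below may be defined arbitrarily. Let $\zeta$ be a uniform unit vector orthogonal to $\xi$, and put $u_1=(\xi+\zeta)/\sqrt2$.

Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf R$. Since $\mathrm E\xi\xi^{\mathrm T}=\mathbf I/D$,

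$$\mathrm E\|\Pi\xi\|^2\le k/D.\tag{8}$$

Put $Y=\Pi(\xi+G)$, with $G\sim N(0,\mathbf I/D)$ independent of everything else. We claim that replacing $\sqrt2\,\Pi u_1$ by $Y$ changes its joint law with $\mathbf R$ and the groups by $o(1)$ in total variation.

Any $k$ orthonormal coordinates of a uniform unit vector in dimension $D-1$ are within $O(k/D)$ in total variation of independent $N(0,1/D)$ variables (Diaconis and Freedman, 1987). So $\sqrt D\,\Pi\zeta$ may be replaced by a centered normal vector with covariance $\Pi-(\Pi\xi)(\Pi\xi)^{\mathrm T}$. Because $k$ is fixed, (8) now proves the claim.

**The sketch holds much information.** Given any list $\Gamma$ of $j$ signed indices, put $\gamma=\frac\nu2\sum_{(I,\sigma)\in\Gamma}\sigma e_I$. Then $\|\gamma\|\le1$. Complete $\gamma$ to a unit vector $u_2$ by adding a vector in an independent, uniformly random orthogonal direction.

The vectors $u_1,u_2$ are independent of $\mathbf R$. By (7), both are $\nu$-flat with probability $1-o(1)$. If $\Gamma$ is one of the groups of $\xi$, then in probability

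$$u_1^{\mathrm T}u_2\to\frac{j\nu}{2\sqrt{2t}}>2.1\epsilon.$$

If $\Gamma$ is an independent copy of that group, then $u_1^{\mathrm T}u_2\to0$.

Run the estimator on $\mathbf R^{\mathrm T}Y/\sqrt2$ and $\mathbf R^{\mathrm T}u_2$ with unit margins, and compare its output with $1.05\epsilon$. This tests the joint law of $\Gamma$ and $(\mathbf R,Y)$ against the product law, with errors at most $\delta+o(1)$. By (6), $I(\Gamma;Y\mid\mathbf R)\ge\ell-2$ for each group. The groups are independent, so

$$I(\xi;Y\mid\mathbf R)\ge(t/j)(\ell-2).\tag{9}$$

**A sparse sketch holds little information.** The geometric law maximizes entropy for a given mean. Hence $N$ nonnegative integer variables with total mean at most $\mu$ have joint entropy at most

$$\mu\big(1+\ln(1+N/\mu)\big).\tag{10}$$

This bound is increasing and concave in $\mu$, so it may be averaged over $\mathbf R$.

Let $\mathcal S\subseteq\{1,\dots,k\}$ be the union of the supports of rows $I_1,\dots,I_t$. Since $\mathrm E|\mathcal S|\le tw$, (10) gives

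$$H(\mathcal S\mid\mathbf R)\le tw\big(1+\ln(1+k/(tw))\big).$$

The map $\mathbf R^{\mathrm T}$ is injective on the range of $\Pi$, and $\mathbf R^{\mathrm T}\Pi\xi=\mathbf R^{\mathrm T}\xi$ is supported on $\mathcal S$. So, given $(\mathbf R,\mathcal S)$, the signal $\Pi\xi$ lies in a known subspace of dimension at most $|\mathcal S|$.

The noise in $\sqrt D\,Y$ is standard normal on the range of $\Pi$. A signal of mean squared norm $E$ in $n$ dimensions conveys at most $\frac n2\ln(1+E/n)$ nats through such noise. This expression is increasing and jointly concave in $(n,E)$. By (8),

$$I(\xi;Y\mid\mathbf R,\mathcal S)\le\tfrac{tw}2\ln(1+k/(tw)).$$

Adding the last two bounds gives

$$I(\xi;Y\mid\mathbf R)\le tw\big(1+\tfrac32\ln(1+k/(tw))\big).\tag{11}$$

Now suppose $Q$ is finite. For each projection, nonzero value and sign, count the pairs $(I_p,\sigma_p)$ with that sign whose row has that value in that projection. These at most $2Qk$ counts determine $\mathbf R^{\mathrm T}\xi$, and their total mean is $tw$. By (10),

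$$I(\xi;Y\mid\mathbf R)\le tw\big(1+\ln(1+2Qk/(tw))\big).\tag{12}$$

Compare (9) with (11) and (12), divide by $tw$, and use (7). ∎

## Appendix C. Proofs of Lemmas 5 and 6

Suppose each $F_c$ is a polynomial with nonnegative coefficients in the indicators $1\{h(i)=c\}$. For distinct cells,

$$\mathrm E\prod_cF_c\le\prod_c\mathrm EF_c.\tag{13}$$

To see this, expand the product. A term that places one coordinate in two cells vanishes, and every other term factorizes.

**Lemma 5(a).** For all real $x$, we have $\exp([x]_1)\le1+x+x^2$. By (4) and (13),

$$\mathrm E\exp\Big(\pm\sum_c[Z_c]_\beta/\beta\Big)\le\mathrm E\prod_c(1+2T_c/\beta^2)\le\exp\big(2/(B\beta^2)\big).$$

Apply Markov's inequality.

**Lemma 5(b).** A quadratic polynomial $Z$ in independent signs satisfies $\|Z\|_{2J}\le(2J-1)\|Z\|_2$ (O'Donnell, 2014, Theorem 9.21). Thus

$$\Pr(|Z_c|>\beta\mid h)\le C_JT_c^J/\beta^{2J}.$$

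Expand one factor of $T_c^J$, and condition on its two coordinates lying in $c$. The energy of $y$ in $c$ is then at most $2\nu^2$ plus a sum of independent terms in $[0,\nu^2]$, whose total mean is at most $1/B\le\nu^2$. Its $p$th moment is therefore $O_p(\nu^{2p})$. The same holds for $z$ with $\theta$.

Since $T_c$ is at most the product of the two energies, Cauchy–Schwarz gives

$$\mathrm ET_c^J\le C_J(\nu\theta)^{2J-2}/B^2.$$

Apply (13) to any $j$ cells, and sum over the at most $(eB/j)^j$ choices.

**Lemma 5(c).** The energy in $j$ fixed cells is a sum of independent terms in $[0,\nu^2]$, with mean at most $j/B$. By Chernoff's bound, it exceeds $10j\nu^2$ with probability at most $(e/(10B\nu^2))^{10j}$. Sum over the choices of cells. ∎

**Lemma 6.** Expose the cells of the marked coordinates. Let $A$ be the set of those that share a cell with another marked coordinate. At least half of $A$ share a cell with an earlier marked coordinate. So a given set $A$ arises with probability at most $2^{|A|}(q/B)^{|A|/2}$.

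The other marked coordinates occupy distinct cells, so their events are independent given $h$. Apply (13) to the unmarked coordinates. It shows that these events all occur with conditional probability at most $(\sum\omega_{i'}/B)^{q-|A|}$. Summing over $A$ gives the result. ∎

## Appendix D. Proof of Lemma 7

Here $\nu^2\ge\epsilon^\eta$, so $\Lambda=K/\nu^2$. We use freely that $\Lambda$ is large in terms of $\eta$, that $\nu^{-2}\le\Lambda$, and that $1/\epsilon\ge\Lambda^{1/\eta}\ge\Lambda^{20}$.

**The large block.** Take $M=\lceil1/(\epsilon^2\delta)\rceil$. Apply (4) to $S_0$, with $y=z=u/\|u\|$. By Markov's inequality, except with probability $5\delta$,

$$\Big|\sum_cZ_c\Big|\le\epsilon,\qquad\sum_cZ_c^2\le\nu^4,\qquad\sum_cT_c\le\nu^4.$$

A cell of energy $E$ has $T_c\ge E(E-\nu^2)$, so $E\le2\nu^2$. Hence $x_c^2\le3\nu^2\|u\|^2$. It follows that $x$ is $2\nu$-flat and that $\|x\|^2$ is within $\epsilon\|u\|^2$ of $\|u\|^2$. Fix such an $x$.

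**The reading blocks.** Put

$$B=\lceil\Lambda^{-\eta}K/\epsilon^2\rceil,\qquad L=\lfloor\min\{Q/2,\Lambda^{1/2-2\eta}\}\rfloor,$$

$$\theta=\Lambda^{-\eta}\epsilon/\nu,\qquad\rho=\theta/L,\qquad H=\Lambda^4\theta.$$

These choices give

$$B\ge\Lambda^{20},\qquad B\theta^2\ge\Lambda^{1-3\eta},\qquad B\rho^2\ge\Lambda^\eta,\qquad LB\theta^2\ge\tfrac14e^{(1-5\eta)\Phi}.\tag{14}$$

Use $n=\lceil(1+20\eta)\ell/\Phi\rceil+n_0$ independent blocks with $B$ cells, where $n_0$ is large in terms of $\eta$. Their multipliers are uniform on the $2L$ values $\pm(1+p/L)$, $0\le p<L$. We have $nB\le k/2$. Since $\Phi\le\frac32\ln\Lambda$, we also have $\Lambda^{-3n/2}\le\delta$.

**The scale.** Condition on the sizes of the multipliers and apply (4). The squared output norm of a block lies in $[\frac12,5]\cdot\|x\|^2$ except with probability $128/B$. So the median of the $n$ squared norms lies there except with probability $\delta$.

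Let $U$ be the least integer power of two whose square is at least twice this median. Then $\|x\|^2\le U^2\le40\|x\|^2$. The estimator divides all outputs by $U$ and multiplies its final answer by $U^2$.

At most three values of $U$ satisfy these inequalities. We analyze each fixed value and take a union bound. We may therefore assume $\|x\|\le1$ and $\|x\|_\infty\le2\nu$, and seek additive error $O(\epsilon)$.

**The approximation.** Let $\mu_i$ be the median reading of coordinate $i$, and put $\Delta_i=\mu_i-x_i$. Say that $i$ *passes* if at least $(1-\eta)n$ of its readings lie within $\rho$ of a single point $g\in\rho\mathbb Z$ with $4\theta\le|g|\le4H$. Set

$$\hat x_i=[\mu_i]_{2\nu}\ \text{ if $i$ passes or }|\mu_i|>2H,\qquad\hat x_i=0\ \text{ otherwise}.$$

Call a coordinate *bad* if it has one of the following types.

1. $|x_i|>\theta$, and more than $\eta n$ readings differ from $x_i$ by more than $\rho/2$.
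2. $|x_i|\le\theta$, and $i$ passes.
3. $|\Delta_i|>H$.

Let $z=x-\hat x$, and consider a good coordinate. If $|x_i|\le\theta$, then $\hat x_i=0$. If $|x_i|>\theta$, then $|\Delta_i|\le\rho/2$. In the latter case $i$ passes when $5\theta\le|x_i|\le3H$, and $|\mu_i|>2H$ when $|x_i|>3H$. Therefore

$$|z_i|\le\min\{|x_i|,5\theta\}\quad\text{for every good }i.\tag{15}$$

For every coordinate, good or bad, $|z_i|\le3\max\{H,|\Delta_i|\}$.

Put $\kappa=\Lambda^{-1/\eta}$. We will show that, except with probability $3\delta$,

$$\sum_{i\text{ bad}}z_i^2\le\kappa.\tag{16}$$

Let $N_*=\kappa/(36H^2)$ and $q=\lceil8/\eta^2\rceil$. Since $H^2\le\Lambda^9\epsilon^2$ and $\kappa\ge\epsilon$,

$$N_*\ge2q,\qquad\theta^{-2}/N_*=36\Lambda^{8+1/\eta},\qquad M/N_*\le72\,\delta^{-1}\Lambda^{9+1/\eta}.$$

Suppose a type has at most $T$ candidates, and any $q$ of them all have that type with probability at most $p^q$. By the $q$th factorial moment, at least $N_*$ coordinates have that type with probability at most

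$$(2Tp/N_*)^q.\tag{17}$$

*Type 1.* There are at most $\theta^{-2}$ candidates. The event $|N_i/r_i|>\rho/2$ satisfies Lemma 6 with $\omega_{i'}=16x_{i'}^2/\rho^2$. By (14), the base of the power in that lemma is at most $17\Lambda^{-\eta}$.

Choose the offending blocks for each marked coordinate, and apply the lemma in each block. This gives

$$p=2^n(17\Lambda^{-\eta})^{\eta n}\le\Lambda^{-\eta^2n/2}.$$

For large $n_0$, (17) is at most $\Lambda^{-\eta^2nq/4}\le\Lambda^{-2n}\le\delta$.

*Type 2.* Fix a grid point $g$. There are at most $8\Lambda^5$ choices, and $|g-x_i|\ge3\theta$. A reading within $\rho$ of $g$ requires both

$$|N_i|\ge2\theta\qquad\text{and}\qquad\Big|r_i-\frac{N_i}{g-x_i}\Big|\le\frac2{3L}.$$

Given $N_i$, at most two of the $2L$ multipliers satisfy the second condition. So Lemma 6 applies with $\omega_{i'}=x_{i'}^2/(L\theta^2)$, and its base is at most $5e^{-(1-5\eta)\Phi}$. Choosing $g$ and the agreeing blocks for each marked coordinate gives

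$$p=8\Lambda^52^n\big(5e^{-(1-5\eta)\Phi}\big)^{(1-\eta)n}\le8\Lambda^5e^{-(1-7\eta)\Phi n}\le8\Lambda^{5-n_0/2}\delta^{1+\eta}.$$

With $T=M$ and $n_0$ large, (17) is at most $\delta^{\eta q}\le\delta$.

*Type 3.* By the median rule, $\Pr(|\Delta_i|>s)\le(16/(Bs^2))^{n/2}$. Integrating gives

$$\mathrm E\,\Delta_i^21\{|\Delta_i|>H\}\le2H^2\Lambda^{-4n}.$$

Thus $9\sum_i\Delta_i^21\{|\Delta_i|>H\}$ exceeds $\kappa/2$ with probability at most $(M/N_*)\Lambda^{-4n}$. This is at most $\delta$, because $\Lambda^{-3n}\le\delta^2$ and $n\ge n_0$.

Outside these three events, the left side of (16) is at most $18H^2N_*+\kappa/2=\kappa$.

**The final estimate.** Fix $\hat x$ satisfying (16). Split $z=z'+z''$ into its good and bad parts, and put $y=x+\hat x$. By (15) and (16),

$$\|z'\|\le1,\quad\|z'\|_\infty\le5\theta,\quad\|z''\|^2\le\kappa,\quad\|y\|\le4,\quad\|y\|_\infty\le4\nu.$$

Let $\lambda=\min\{\ell,\eta^{-1}\ln\Lambda\}$, so that $\kappa\le e^{-\lambda}$. Use $n'=\lceil4\ell/\lambda\rceil$ new sign blocks, each with $B'=\lfloor k/(2n')\rfloor\ge K\lambda/(11\epsilon^2)$ cells. Note that $B'\nu^2\ge1$ and $B'\theta^2\ge1$. Each block gives an estimate (5), whose error is linear in $z$ for fixed $y$.

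By (4), the part due to $z''$ exceeds $\epsilon$ with probability $O(\kappa)$.

For the other part, apply Lemma 5 to $y/4$ and $z'$, with $\beta=\epsilon/\lambda$, $j=1$ and $J=\lceil\eta^{-2}\rceil+1$. By (b), some cell needs clipping with probability at most

$$C_J(5\lambda)^{2J}\Lambda^{-2/\eta}\le\kappa.$$

By (a), the clipped sum is at most $3\epsilon$ in absolute value except with probability $2e^{-\lambda}$.

Each estimate thus has error at most $13\epsilon$ with probability $1-O(e^{-\lambda})$. Their median fails with probability at most $e^{-\lambda n'/4}\le\delta$. The weight is $n+n'\le(1+28\eta)\ell/\Phi+C_\eta$, and the matrix has at most $2L\le Q$ nonzero values. ∎

## Appendix E. Proof of Lemma 8

Here $\Lambda=K/\epsilon$ exceeds a large absolute constant. Put

$$j=\lfloor\min\{\epsilon/\nu^2,\ \ell/\ln\Lambda\}\rfloor\ge1,\qquad\lambda=j\ln\Lambda\le\ell.$$

Increase $\nu$ so that $\nu^2=\epsilon/j$. We build a scheme of weight $30$, with $O(K\lambda/\epsilon^2)$ projections, error $O(\epsilon)$ and failure probability $O(e^{-\lambda})$. The median of $\lceil4\ell/\lambda\rceil$ independent copies then proves the lemma.

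Set

$$B=\lceil K\lambda/\epsilon^2\rceil,\qquad M=\lceil\Lambda^2\rceil B,\qquad\theta=\nu\Lambda^{-1/4},\qquad\beta=\epsilon/\lambda=\nu^2/\ln\Lambda.$$

Then

$$B\nu^2\ge\Lambda,\qquad B\theta^2\ge\Lambda^{1/2},\qquad j/B\le1/\Lambda,\qquad eM/j\le\Lambda^5,\qquad B\beta^2\ge1/\lambda.$$

The estimator will be homogeneous of degree two, so assume $\|u\|=1$. Each step below fails with probability $O(\Lambda^{-j})=O(e^{-\lambda})$.

**The large block.** Apply Lemma 5 to $S_0$, with $y=z=u$ and $J=1$. It gives three facts:

- The clipped sum is at most $3\epsilon$ in absolute value.
- Fewer than $j$ cells have $|Z_c|>\beta$.
- Any $j$ cells hold energy at most $10\epsilon$. In particular, fewer than $j$ cells hold more than $10\nu^2$ each.

Let $A_1$ consist of the cells with $|Z_c|>\beta$ or with energy above $10\nu^2$. Since $x_c^2$ equals the energy in $c$ plus $Z_c$,

$$|A_1|\le2j,\qquad x_i^2\le11\nu^2\ \ (i\notin A_1),\qquad\sum_{i\notin A_1}x_i^2=1+O(\epsilon)\le2.\tag{18}$$

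**The approximation.** Fix such an $x$, and apply $29$ sign blocks with $B$ cells to it. Let $\mu_i$ be the median reading, and put $A_2=\{i:|\mu_i-x_i|>\theta\}$.

The event $|N_i|>\theta$ satisfies Lemma 6 with $\omega_{i'}=1$ on $A_1$ and $\omega_{i'}=x_{i'}^2/\theta^2$ elsewhere. For $q\le j$, the base in that lemma is at most $6\Lambda^{-1/2}$. Therefore

$$\Pr(|A_2|\ge j)\le\Big(\frac{eM}j\,2^{29}(6\Lambda^{-1/2})^{15}\Big)^j\le\Lambda^{-j}.$$

Rank the coordinates by decreasing $|\mu_i|$. Put $\hat x_i=\mu_i$ for ranks $3j+1$ through $\lceil\theta^{-2}\rceil$, and $\hat x_i=0$ otherwise. Let $A$ be the union of $A_1$, $A_2$ and the first $3j$ ranks, so that $|A|\le6j$.

All but $3j$ of the medians are at most $5\nu$ in absolute value. Hence $\|\hat x\|_\infty\le5\nu$. By (18), at most $3j+\theta^{-2}/2\le\theta^{-2}$ medians exceed $3\theta$ in absolute value. Hence $|x_i-\hat x_i|\le4\theta$ outside $A$.

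Let $y$ and $z$ be the restrictions of $x+\hat x$ and $x-\hat x$ to the complement of $A$.Outside $A$, at most $\lceil\theta^{-2}\rceil$ coordinates are kept, and each has error at most $\theta$. So $\|z\|\le2$ and $\|y\|\le5$. Also $\|y\|_\infty\le9\nu$ and $\|z\|_\infty\le4\theta$. Finally,

$$\|\hat x\|^2+y^{\mathrm T}z=\sum_{i\notin A}x_i^2+\sum_{i\in A}\hat x_i^2=1+O(\epsilon).\tag{19}$$

**The trimmed estimate.** Apply one more sign block $S$ with $B$ cells, and put $\tau_c=(Sx)_c^2-(S\hat x)_c^2$. The estimator is $\|\hat x\|^2$ plus the sum of the $\tau_c$, omitting the $8j$ of largest absolute value.

If cell $c$ contains no coordinate of $A$, then

$$\tau_c=Z_c+d_c,\qquad d_c=\sum_{h(i)=c}y_iz_i.$$

Apply Lemma 5 to $y/9$ and $z/9$, with $J=4$.

- By (a), $\sum_c[Z_c]_{81\beta}=O(\epsilon)$.
- The base in (b) is $O(\Lambda^{-3/2}\ln^7\Lambda)\le1/\Lambda$. So fewer than $j$ cells have $|Z_c|>81\beta$.
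- By (c), applied to each vector with the bound $\nu$, the $|d_c|$ total at most $810\epsilon$ over any $j$ cells. So fewer than $j$ cells have $|d_c|>810\nu^2$.

Call a cell *exceptional* if it meets $A$ or exceeds one of these two thresholds. There are at most $8j$ such cells. On the remaining cells $|\tau_c|=O(\nu^2)$, and their $\tau_c$ sum to $y^{\mathrm T}z+O(\epsilon)$.

Every term that survives trimming is therefore $O(\nu^2)$. So the trimmed sum differs from the sum over the remaining cells by at most $16j$ terms of size $O(\nu^2)$, which total $O(\epsilon)$. By (19), the estimate is $1+O(\epsilon)$. ∎

## Appendix F. Proofs of Theorems 1 and 2

Multiplying $k$, $\epsilon$, $\delta$ or $\nu$ by an absolute constant changes (2) by at most a constant factor, once $K_0$ is large and $\delta_0$ is small. In the range of Theorem 2, it changes $\ell/\Phi$ by a factor $1+o(1)$. So the absolute constants in the error, failure probability and number of projections in Section 6 can be removed by rescaling.

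**The two problems.** If $u_1,u_2$ are $\nu$-flat, then

$$u=2u_1/\sqrt{m_1}+u_2/\sqrt{m_2}$$

is $\min\{1,3\nu\}$-flat. Its projection is computable from the sketches and the margins. Moreover,

$$\|u\|^2=5+4u_1^{\mathrm T}u_2/\sqrt{m_1m_2}\in[1,9].$$

So a solution of the distance problem solves the margin problem, after constant changes in $\epsilon$ and $\nu$. It suffices to prove lower bounds for the margin problem and upper bounds for the distance problem.

**Lower bounds.** Inequality (3) implies $\chi=O(\ln\Lambda)$. Since $1/j\ge\min\{1,\nu^2/\epsilon\}/13$, this gives the second term of (2). Lemma 3 gives the first.

In the range of Theorem 2, eventually $j=1$ and $\Lambda=K/\nu^2$, while $\ell\to\infty$. Substituting $\chi=O(\ln\Lambda)$ into the right side of (3) gives $\ell/w\le(1+o(1))\Phi$.

**Upper bound in Theorem 2.** For each fixed $\eta$, Lemma 7 eventually applies. Since $\ell/\Phi\to\infty$, the term $C_\eta$ is negligible. Let $\eta\to0$.

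**Upper bound in Theorem 1.** First suppose $\nu^2\ell\le\epsilon^2$. Keep each coordinate independently with probability $p=\nu^2/\epsilon^2$. Apply a sign block with $B=\lceil\epsilon^{-2}\rceil$ cells, and divide the squared output norm by $p$.

This estimate is unbiased, with variance at most

$$(\nu^2/p+2/B)\|u\|^4\le3\epsilon^2\|u\|^4.$$

The median of $\lceil\ell\rceil$ copies succeeds, with weight $O(\nu^2\ell/\epsilon^2)$.

In all other cases (2) is at least one, so we may add a constant to the weight. Fix $Q=2$ and $\eta=1/20$.

- Suppose $\nu^2\ge\epsilon$ and $K>\epsilon^{-\eta}$. Then $\ln\Lambda\le21\ln K$. Use $\lceil4\ell/\ln K\rceil$ sign blocks with $\lfloor K/\epsilon^2\rfloor$ cells each. By (4), each squared output norm has relative error above $\epsilon$ with probability at most $4/K$. Their median succeeds.
- Suppose $\nu^2\ge\epsilon$ and $K\le\epsilon^{-\eta}$. If necessary, increase $\nu$ until $K/\nu^2=\epsilon^{-\eta}$. This reduces $\ln\Lambda$ by a factor of at most $21$. Apply Lemma 7.
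- Suppose $\nu^2<\epsilon$. If $\ell\ge\ln\Lambda$, apply Lemma 8. Otherwise increase $\nu$ to $\sqrt\epsilon$, which leaves $\Lambda$ unchanged. The preceding two cases then give weight $O(1)$. ∎
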